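Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE EULER EQUATION FOR NONINTERSECTING SEMIGROUPS IN NONCOMMUTATIVE GROUPS

This note carries the theorem of Dubovitskii and Milyutin on nonintersecting cones [1] from normed spaces to connected groups, with open subsemigroups in place of open convex cones. Their Euler equation remains necessary and sufficient for nonintersection in every connected nilpotent topological group. Among connected locally compact groups it does so exactly in the groups of polynomial growth. We also find the criterion that replaces it, whatever the growth, in every connected Lie group whose quotient by the radical has finite centre. This class contains all connected linear and all connected solvable Lie groups.

We first fix the terminology. Let $G$ be a connected topological group. A *cone* is a nonempty open set $\Omega\subset G$ with $\Omega\Omega\subset\Omega$. A *functional* is a continuous homomorphism into $\mathbb R$, and $E^*$ denotes the set of functionals nonnegative on a set $E$. A locally compact group has *polynomial growth* if, for each compact neighbourhood $U$ of the identity, the Haar measure of $U^n$ is bounded by a polynomial in $n$.

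The problem is to decide by means of functionals whether given cones have a common point. Functionals see only the commutative quotient of $G$, and a cone need not be a union of cosets of $[G,G]$. Nevertheless the following holds.

**Theorem 1.** *Let the connected group $G$ be nilpotent, or locally compact of polynomial growth. Let $\Omega_1,\dots,\Omega_s$ be cones, and let $L$ be a nonempty subsemigroup invariant under conjugation, for instance a normal subgroup. Then $\Omega_1\cap\dots\cap\Omega_s\cap L=\varnothing$ if and only if there are $\omega_i\in\Omega_i^*$ and $l\in L^*$, not all zero, with*

$$\omega_1+\dots+\omega_s+l=0. \tag{1}$$

*If $G$ is nilpotent of class at most 2, then $L$ need not be invariant.*

The theorem of [1] is the case of the additive group of a normed space. In class 3 the invariance of $L$ cannot be dropped (Example 2). The growth condition cannot be weakened either.

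**Theorem 2.** *Every connected locally compact group not of polynomial growth contains two disjoint cones, both with the identity in their closure, for which equation (1) with $L=G$ has only the zero solution.*

We now describe the further obstructions. Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and radical $R$. A Lie algebra is of *type* (R) if all its operators $\operatorname{ad}Y$ have purely imaginary spectrum. Each $X\in\mathfrak g$ gives a decomposition into subalgebras

$$\mathfrak g=\mathfrak n^-\oplus\mathfrak m\oplus\mathfrak n^+, \tag{2}$$

corresponding to the eigenvalues of $\operatorname{ad}X$ with negative, zero and positive real part. Put $\mathfrak p^\pm=\mathfrak m+\mathfrak n^\pm$ and $N^\pm=\exp\mathfrak n^\pm$. Let $M$ be the subgroup of elements whose adjoint action preserves each summand of (2). Its Lie algebra is $\mathfrak m$. Let $M^+$ consist of those $m\in M$ for which all eigenvalues of $\operatorname{Ad}m$ have modulus less than 1 on $\mathfrak n^-$ and greater than 1 on $\mathfrak n^+$.

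We call (2) a *splitting* if $\mathfrak m$ is of type (R). For a splitting $\sigma$ and a cone $\Omega$ put

$$\Omega[h]=h^{-1}\Omega h\cap M^+,\qquad H(\Omega)=\{h\in G:\Omega[h]\ne\varnothing\},\qquad A^\pm(\Omega)=H(\Omega)N^\pm .$$

The open sets $A^\pm(\Omega)$ are unions of left cosets of $MN^\pm$. They record the attracting fixed points in $G/MN^+$ and the repelling fixed points in $G/MN^-$ of the elements of $\Omega$ conjugate into $M^+$. Let $\Omega^*_\sigma$ be the set of functionals on $M$ that are nonnegative on every $\Omega[h]$.

**Theorem 3.** *Let $G$ be a connected Lie group such that $G/R$ has finite centre. Cones $\Omega_1,\dots,\Omega_s$ have no common point if and only if, for every splitting $\sigma$, at least one of the following holds:*

a) $A^+(\Omega_1)\cap\dots\cap A^+(\Omega_s)=\varnothing$;

b) $A^-(\Omega_1)\cap\dots\cap A^-(\Omega_s)=\varnothing$;

c) *there are $\omega_i\in(\Omega_i)^*_\sigma$, not all zero, with $\omega_1+\dots+\omega_s=0$.*

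*It is enough to test a finite list of splittings that depends only on $G$.*

Each of the three conditions uses only data computed from the cones one at a time. If $\mathfrak g$ is of type (R), then $M=G$, cases a) and b) do not occur, and we recover Theorem 1 with $L=G$. Theorem 3 does not treat an additional constraint $L$, nor groups such as the universal cover of $SL_2(\mathbb R)$.

Páles [2] extended the theorem of [1] to commutative semigroups, and the recent separation theorems of Li and Mastroeni [3] also assume commutativity. In noncommutative groups much is known about placing *one* semigroup in a half-space. For Lie groups the case $s=1$, $L=\{1\}$ of Theorem 1 goes back to Lawson [4]; see Abels and Vinberg [5] and Shafrir [6] for closed and discrete versions in nilpotent groups. For several semigroups, Dong [7] decided the intersection problem in finitely generated nilpotent groups of class 2. Our last assertion in Theorem 1 uses the quadratic growth of commutators, as [6, 7] do.

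Obtaining an additive function from a subadditive one by an invariant mean, as in item 4 of the proofs, is a known device; compare Gajda and Kominek [8]. Theorem 2 is in the spirit of Jenkins's construction of free subsemigroups [9]. For semisimple groups, the sets of attractors were studied by San Martin and Tonelli [10], and the main ingredients of Theorem 3, in particular item 9 below, are close to Benoist's results on limit cones [11, §6]. With an arbitrary radical, $M$ need not be commutative modulo a compact subgroup, and this is where Theorem 1 is needed.

## Examples.

**1. Common attainable points of control systems.** Let $G$ be a simply connected Lie group with algebra of type (R). Consider the systems $\dot g=gu$, $u\in U_i\subset\mathfrak g$, $g(0)=1$, with piecewise constant controls and free final time. Assume that each $U_i$ generates $\mathfrak g$.

The attainable set $S_i$ is a semigroup with nonempty interior $\Omega_i$ [12]. Since $S_i\Omega_i\subset\Omega_i$, the set $\Omega_i^*$ consists of the linear forms on $\mathfrak g/[\mathfrak g,\mathfrak g]$ nonnegative on $U_i$. By Theorem 1, the $S_i$ have a common interior point if and only if the convex cones generated by the $U_i$ in $\mathfrak g/[\mathfrak g,\mathfrak g]$ have one. No condition on higher brackets appears.

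**2. A subgroup that is not normal.** The maps $(t,y)\mapsto(t+a,\,y+f(t))$ with $f=f_0+f_1t+f_2t^2$ form the Engel group, which is nilpotent of class 3. Its functionals are $\lambda a+\mu f_2$. Let $\Omega$ be the cone on which $f_2>0$ and $f>0$ everywhere, and let $L=\{a=f_0=f_1=0\}$. Then $\Omega\cap L=\varnothing$. But $\lambda=0$ on $\Omega^*$ and $\mu=0$ on $L^*$, so (1) has only the zero solution.

**3. Groups of exponential growth.**

1) In $SL_n(\mathbb R)$ there is one splitting up to conjugacy, and $M^+$ consists of the diagonal matrices with $|\lambda_1|>\dots>|\lambda_n|$. In each cone $\Omega_i$ consider the matrices whose eigenvalues have distinct moduli. By Theorem 3 the cones meet if and only if they share an attracting flag, they share a repelling flag, and the convex cones of positive combinations of their vectors $(\log|\lambda_1|,\dots,\log|\lambda_n|)$ meet. The three conditions may be verified on unrelated matrices.

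2) In the group of maps $t\mapsto at+b$, $a>0$, put $\Omega_I=\{g:g\bar I\subset I\}$ for a bounded open interval $I$. Take two disjoint intervals and the splitting for which $M^+$ consists of contractions. Then only a) holds. For the inverse cones and the opposite splitting only b) holds. For two opposite rays in $\mathbb R$ only c) holds. Thus no case of Theorem 3 can be omitted.

## Proofs.

**1. Preliminaries.** Besides standard Lie theory we use the following results.

- A connected locally compact group has a compact normal subgroup with Lie quotient [13]. Passing to this quotient does not affect polynomial growth.
- A connected Lie group has polynomial growth if and only if its algebra is of type (R) [9, 14].
- Finitely generated nilpotent groups have polynomial growth [15].
- The exponential map of a connected solvable Lie group has dense image [16].

We also need a standard fact about an algebra $\mathfrak q$ with compact Levi factor, in particular about an algebra of type (R).

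(S) *If $\pi$ is a finite-dimensional irreducible real representation of $\mathfrak q$ and $\chi=\operatorname{tr}\pi/\dim\pi$, then all operators $\pi(Y)-\chi(Y)I$ are skew-symmetric for a suitable scalar product.*

Indeed, $\pi(\mathfrak q)$ is reductive with compact semisimple part. By Schur's lemma its centre lies in $\mathbb RI$, or in $\mathbb RI+\mathbb RJ$, where $J^2=-I$ and $J$ commutes with $\pi$. Average a scalar product over the compact group generated by the semisimple part and, in the second case, by $e^{\mathbb RJ}$.

Every nonempty open subset of a connected group generates it. A nonzero functional therefore takes negative values in every neighbourhood of 1. Hence *a nonzero element of $\Omega^*$ is strictly positive on the cone $\Omega$.* This proves sufficiency in Theorem 1: a nonzero solution of (1) has some $\omega_i\ne0$, so the left side would be positive at a common point.

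If $\omega(x^ny)\ge0$ for all large $n$, then $\omega(x)\ge0$. In particular, a functional nonnegative on a coset of a subgroup vanishes on that subgroup.

Say that $G$ has *property* (E) if any cones $\Omega_1,\dots,\Omega_s$ without a common point admit $\omega_i\in\Omega_i^*$, not all zero, with $\sum\omega_i=0$. By the preceding remark, (E) passes to quotients. Call a normal subgroup $N$ *negligible* if $\bigcap\Omega_iN\ne\varnothing$ implies $\bigcap\Omega_i\ne\varnothing$ for every finite family of cones. If $N$ is negligible and $G/N$ has (E), then $G$ has (E).

**2. Commutative groups.**

**Lemma 1.** *If $P$ is a cone in a connected commutative group and $0\notin P$, then some functional is positive on $P$.*

The argument is the usual one for an order unit. Fix $e\in P$. Then $me\in P$ only for $m>0$. The elements $x$ with $ke\pm x\in P$ for some $k\ge1$ form an open subgroup, hence the whole group. Put

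$$q(x)=\inf\{m/n:\ m\in\mathbb Z,\ n\ge1,\ me-nx\in P\}.$$

If $ke\pm x\in P$, then $|q(x)|\le k$. The function $q$ is subadditive, $q(nx)=nq(x)$ for $n\ge0$, and $q(\pm e)=\pm1$. The Hahn–Banach theorem over $\mathbb Q$ gives an additive $\omega\le q$, and $\omega(e)=1$. This $\omega$ is bounded near 0 and hence continuous. For $x\in P$ we have $q(-x)\le0$, so $\omega(x)\ge0$. By item 1 the inequality is strict. ∎

It follows that a connected commutative $G$ has (E). If $\bigcap\Omega_i=\varnothing$, apply Lemma 1 in $G^s$ to the sum of $\Omega_1\times\dots\times\Omega_s$ and the diagonal. We obtain $\sum\omega_i(x_i+y)>0$ for all $x_i\in\Omega_i$ and $y\in G$. Therefore $\sum\omega_i=0$ and $\omega_i\in\Omega_i^*$.

**3. Compact subgroups and rotated vector subgroups.**

**Lemma 2.** *A compact normal subgroup $K$ of a connected locally compact group is negligible.*

Let $xk_i\in\Omega_i$ with $k_i\in K$. Choose an open neighbourhood $U$ of 1 in $K$ with $Uxk_iU^{-1}\subset\Omega_i$ for all $i$. The map $(y_i)\mapsto(x^{-1}y_ixk_i)$ preserves the Haar measure of $K^s$. By Poincaré recurrence there are $n\ge1$ and $y_i,y_i'\in U$ with $y_i'=x^{-n}y_i(xk_i)^n$. Then $x^n=y_i(xk_i)^n(y_i')^{-1}\in\Omega_i$ for all $i$. ∎

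**Lemma 3.** *Let $V\cong\mathbb R^d$ be a closed normal subgroup of a connected Lie group $G$. Suppose that the conjugation action $\rho$ of $G$ on $V$ is orthogonal and has no nonzero fixed vector. Then $V$ is negligible.*

Suppose that $T=\bigcap V\Omega_i$ is nonempty, so that it is a cone. For $x\in T$ the sets $V_i(x)=\{v\in V:vx\in\Omega_i\}$ are nonempty and open, and

$$V_i(xy)\supset V_i(x)+\rho(x)V_i(y). \tag{3}$$

Fix $x\in T$ and $\varepsilon>0$ such that $V_i(x)$ contains the ball of radius $\varepsilon$ about some $v_i$. By (3), $V_i(x^n)$ contains a ball of radius $n\varepsilon$ whose centre has norm at most $n|v_i|$.

The closure $K$ of $\rho(T)$ is a closed subsemigroup of the orthogonal group, hence a group. Since $T$ generates $G$, it contains $\rho(G)$. Thus $\int_Kk\,dk=0$. Take $\delta>0$ with $2\delta|v_i|<\varepsilon$ for all $i$. Choose $k_1,\dots,k_r\in K$ with $\|\sum k_j\|\le\delta r$, and a finite set $E\subset T$ with $\rho(E)$ $\delta$-dense in $K$.

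Given $n$, choose $e_1,\dots,e_r\in E$ successively so that $\rho(e_1x^n\cdots e_{j-1}x^ne_j)$ is within $\delta$ of $k_j$. Put $g=e_1x^n\cdots e_rx^n$. By (3), $V_i(g)$ contains a ball of radius $rn\varepsilon$ whose centre has norm at most $2\delta rn|v_i|+rC$, where $C$ does not depend on $n$. For large $n$ all these balls contain 0, and so $g\in\bigcap\Omega_i$. ∎

**4. Central subgroups.**

**Lemma 4.** *Let $G$ be as in Theorem 1. Every connected central subgroup $Z\subset[G,G]$ is negligible.*

1) Suppose that $T=\bigcap\Omega_iZ\ne\varnothing$ but $\bigcap\Omega_i=\varnothing$. The set

$$P=\{(z_1,\dots,z_s)\in Z^s:\ \text{some }x\in G\text{ satisfies }xz_i\in\Omega_i\text{ for all }i\}$$

is a cone in $Z^s$ that does not contain the identity. Lemma 1 gives functionals $\alpha_i$ on $Z$ with $\sum\alpha_i(z_i)>0$ on $P$. For $x\in T$ put

$$p_i(x)=\inf\{\alpha_i(z):z\in Z,\ xz\in\Omega_i\}.$$

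For fixed $x$ the $z_i$ can be chosen independently. Hence all $p_i(x)$ are finite and $\sum p_i\ge0$. Each $p_i$ is upper semicontinuous on $T$, and

$$p_i(xy)\le p_i(x)+p_i(y),\qquad p_i(xz)=p_i(x)-\alpha_i(z)\quad(z\in Z).$$

Fix $j$ and $z\in Z$ with $\alpha_j(z)\ne0$. Let $p$ be $p_j$ extended by zero outside $T$.

2) In the locally compact case let $\Gamma=G$, with right Haar measure $|\cdot|$, and let $F\subset T$ be compact with nonempty interior. In the nilpotent case choose a finite $F\subset T$ generating a group $\Gamma$ with $z\in[\Gamma,\Gamma]$. This is possible because $T$ generates $G$. Give this $\Gamma$ the discrete topology and the counting measure.

In both cases $F$ generates $\Gamma$ and $z\in[\Gamma,\Gamma]$. The sets $F_n=F\cup\dots\cup F^n\subset T$ have positive measure $O(n^d)$ for some $d$. For infinitely many $n$ we have $|F_{n+1}|\le(1+(d+1)/n)|F_n|$, since otherwise $|F_n|$ would grow at least like $n^{d+1}$. For these $n$ and all $f\in F$,

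$$|F_n\,\triangle\,F_nf|\le 2(d+1)|F_n|/n, \tag{4}$$

because both sets lie in $F_{n+1}$ and have equal measure. An ultrafilter limit of the averages over these $F_n$ is thus a right-invariant mean $\mu$ on the bounded Borel functions on $\Gamma$. It satisfies $\mu(1_T)=1$.

For Borel $\varphi\ge0$ put $I(\varphi)=\sup_k\mu(\min(\varphi,k))$. This is monotone, positively homogeneous and right-invariant. It is additive, since

$$\min(\varphi+\psi,k)\le\min(\varphi,k)+\min(\psi,k)\le\min(\varphi+\psi,2k).$$

So $I$ extends to an invariant linear form on $\mathcal L=\{\varphi:I(|\varphi|)<\infty\}$.

3) Put $c_g(x)=p(xg)-p(x)$. We show that $c_f\in\mathcal L$ for $f\in F$. Let $C\ge0$ be an upper bound for all the $p_i$ on $F$. Then $p_i\le Cn$ on $F_n$. Together with $\sum p_i\ge0$ this gives $|p|\le sCn$ on $F_n$. For the values of $n$ in (4), therefore,

$$\Big|\int_{F_n}c_f\Big|\le\int_{F_n\triangle F_nf}|p|\le4sC(d+1)|F_n|.$$

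On $T$ we have $c_f\le C$, and hence $|c_f|\le2C-c_f$. The averages of $|c_f|$ over these $F_n$ are thus bounded, so $c_f\in\mathcal L$.

The identity $c_{gh}(x)=c_g(x)+c_h(xg)$ now shows that $c_g\in\mathcal L$ for all $g\in\Gamma$, and that $g\mapsto I(c_g)$ is a homomorphism into $\mathbb R$. It must vanish at $z\in[\Gamma,\Gamma]$. But $c_z=-\alpha_j(z)1_T$, so its value there is $-\alpha_j(z)\ne0$. This contradiction proves the lemma. ∎

**5. Proof of Theorem 1.**

1) *Property* (E). For nilpotent $G$ use induction on the class, starting from item 2. If the class is at least 2, the last nontrivial term of the lower central series is connected, central and contained in $[G,G]$. Lemma 4 applies to it. No separation axiom has been used in this case, so this term need not be closed.

In the locally compact case Lemma 2 reduces us to a Lie group with algebra of type (R). We use induction on its dimension. Since (E) passes to quotients, we may assume that $G$ is simply connected. By item 2 we may assume that it is not commutative. Take a minimal nonzero ideal $\mathfrak a$ of $\mathfrak g$ contained in $[\mathfrak g,\mathfrak g]$. Its analytic subgroup $N$ is closed, simply connected and contained in $[G,G]$.

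If $\mathfrak a$ is semisimple, then $N$ is compact and Lemma 2 applies. Otherwise $N$ is a vector group on which $G$ acts irreducibly. The action is orthogonal by (S), since $\chi=0$ in type (R). Lemma 3 applies if the action is nontrivial, and Lemma 4 if it is trivial. Thus $N$ is negligible, and the induction is complete.

2) *Invariant $L$.* Let $\Omega=\bigcap\Omega_i$ be disjoint from $L$. If $\Omega$ is empty, use (E) and put $l=0$. Otherwise $P=\Omega L^{-1}$ is a cone, by the invariance of $L$. It does not contain 1, so $P\cap P^{-1}=\varnothing$. By (E) there is a nonzero $\omega\in P^*$. Taking powers gives $\omega\in\Omega^*$ and $-\omega\in L^*$.

The cone $\Omega_0=\{\omega<0\}$ does not meet $\Omega$. Every element of $\Omega_0^*$ vanishes on $\ker\omega$, and so has the form $-t\omega$ with $t\ge0$. Property (E) for $\Omega_0,\Omega_1,\dots,\Omega_s$ now gives (1) with $l=-t\omega$.

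3) *Class at most 2.* Let $Z=[G,G]$ and let $\Omega$ be a cone. We claim that every $g\in\Omega Z$ has a positive power in $\Omega$. If not, Lemma 1 gives a functional $\alpha$ on $Z$ that is positive on the cone $\{z\in Z:g^nz\in\Omega\text{ for some }n\ge1\}$.

Take $w\in\Omega\cap gZ$ and a symmetric neighbourhood $U$ of 1 with $wU\subset\Omega$. For $a,b\in U$ let $x_1,\dots,x_4$ be $wa,wb,wa^{-1},wb^{-1}$ in any order. Their product is $g^4z_0$ with $z_0\in Z$, and

$$x_1^nx_2^nx_3^nx_4^n=g^{4n}z_0^n\prod_{i<j}[x_i,x_j]^{n(n-1)/2}\in\Omega .$$

Letting $n\to\infty$ gives $\sum_{i<j}\alpha([x_i,x_j])\ge0$. Reversing the order shows that the sum is zero for every ordering. Interchanging two neighbours then gives $\alpha([wa,wb])=0$. The commutator is biadditive and $wU$ generates $G$, so $\alpha=0$, a contradiction.

By the claim, $\Omega\cap L=\varnothing$ implies $\Omega\cap LZ=\varnothing$. The semigroup $LZ$ is invariant and $(LZ)^*=L^*$, so 2) applies. ∎

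**6. Proof of Theorem 2.** By taking preimages we may assume that $G$ is a Lie group. Choose $X$ with $\mathfrak n^-\ne0$ in (2). Let $k=\dim\mathfrak p^+$, and let $G$ act on $\Lambda^k\mathfrak g$.

A vector $e$ representing $\mathfrak p^+$ is an eigenvector of $X$. Its eigenvalue $\lambda$ is real and simple, and all other eigenvalues have smaller real part. On the invariant complement of $e$ choose a norm in which $\exp t(X-\lambda)$ is a strict contraction for every $t>0$. For $\delta>0$ put $C=\{ae+v:|v|\le\delta a\}$, where $v$ runs over this complement. Then

$$\Omega=\{g\in G:\ g(C\setminus\{0\})\subset\operatorname{int}C\}$$

is a cone containing $\exp tX$ for all $t>0$.

Since $X\in\mathfrak p^+$ and $[X,\mathfrak n^-]=\mathfrak n^-$, the subalgebra $\mathfrak p^+$ is not an ideal. So $he\notin\mathbb Re$ for some $h\in G$, and $hC\cap(C\cup-C)=\{0\}$ for small $\delta$. By the Perron–Frobenius theorem for pointed closed convex cones [17], the spectral radius of an operator taking $C\setminus\{0\}$ into $\operatorname{int}C$ is a simple eigenvalue with an eigenvector in $C$. The same holds for $hC$. Hence $\Omega\cap h\Omega h^{-1}=\varnothing$.

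Conjugate cones have the same dual, and $l=0$ when $L=G$. So (1) gives $\pm\omega_1\in\Omega^*$, which forces $\omega_1=\omega_2=0$. ∎

**7. The structure of $M$.** Write $M_0$ for the identity component of $M$.

**Lemma 5.** *For any connected Lie group $G$ and any $X\in\mathfrak g$, the set $N^-MN^+$ is open and dense. If $G/R$ has finite centre, then $M/M_0$ is finite and every functional on $M_0$ extends uniquely to $M$.*

1) Let $O$ be the set of $g$ with

$$\operatorname{Ad}(g)\mathfrak p^+\cap\mathfrak n^-=0,\qquad\operatorname{Ad}(g)\mathfrak n^+\cap\mathfrak p^-=0 .$$

It contains $N^-MN^+$ and is defined by the nonvanishing of two determinants analytic in $g$. So it is open and dense. We show that $O=N^-MN^+$.

First, $\operatorname{Ad}(N^-)X=X+\mathfrak n^-$. Indeed, this orbit contains a neighbourhood of $X$ in $X+\mathfrak n^-$. It is also invariant under the flow $\operatorname{Ad}\exp tX$, which contracts that space to $X$.

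For $g\in O$ the subalgebra $\operatorname{Ad}(g)\mathfrak p^+$ meets $X+\mathfrak n^-$. After multiplying $g$ on the left by an element of $N^-$, we may assume that it contains $X$. It is then an $\operatorname{ad}X$-invariant complement of $\mathfrak n^-$, so it equals $\mathfrak p^+$. Its ideal $\operatorname{Ad}(g)\mathfrak n^+$ is an $\operatorname{ad}X$-invariant complement of $\mathfrak p^-$, so it equals $\mathfrak n^+$. Apply the same argument, with signs reversed, to $g^{-1}$. It gives $u\in N^+$ such that $ug^{-1}$ preserves all of $\mathfrak p^\pm$ and $\mathfrak n^\pm$. Thus $ug^{-1}\in M$.

The three factors are unique. If $Y\in\mathfrak n^\mp$ and $\exp Y$ preserves $\mathfrak p^\pm$, then so does the nilpotent operator $\operatorname{ad}Y$. Hence $[Y,X]\in\mathfrak p^\pm\cap\mathfrak n^\mp=0$ and $Y=0$. By (2) the product map is a local diffeomorphism, so $O$ is diffeomorphic to $N^-\times M\times N^+$.

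2) Apply 1) to the complex group $\operatorname{Int}(\mathfrak g_{\mathbb C})$ and the element $\operatorname{ad}X$. There $O$ is the complement of the zero set of a holomorphic function, and is connected. So the corresponding group $M_{\mathbb C}$ is connected, and is generated by $\exp\operatorname{ad}\mathfrak m_{\mathbb C}$. It contains $\operatorname{Ad}M$. Therefore $M$ acts trivially on $\mathfrak m/[\mathfrak m,\mathfrak m]$, and every functional on $M_0$ is invariant under conjugation by $M$.

3) Let $R_j$ be the derived series of $R$. The algebra of $R_j$ is an ideal of $\mathfrak g$, hence the sum of its intersections with the summands of (2). For the corresponding analytic subgroups we have $R_j=R_j^-R_j^0R_j^+R_{j+1}$. With $O_0=N^-M_0N^+$ this gives

$$O_0R_j=N^-M_0R_jN^+\subset O_0R_{j+1}.$$

Thus $R\subset O_0$, and $M\cap R\subset M_0$ by uniqueness of the factors.

Let $\bar M$ be the group attached to the image of $X$ in the algebra of $G/R$. Since $M_0$ maps onto $\bar M_0$, the group $M/M_0$ embeds in $\bar M/\bar M_0$. The latter is finite, because $\operatorname{Ad}\bar M$ is open in a real algebraic group and the centre of $G/R$ is finite.

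Put $r=|M/M_0|$ and let $\omega$ be a functional on $M_0$. By 2), $M_0/\ker\omega$ is central of index $r$ in $M/\ker\omega$. The transfer homomorphism to this subgroup is the $r$-th power map. So $m\mapsto\omega(m^r)/r$ is a functional extending $\omega$, and it is the only one. ∎

From now on $G/R$ has finite centre. For a splitting, apply (S) to the composition factors of the $\mathfrak m$-modules $\mathfrak n^\pm$. Together with Lemma 5 it shows that $M^+$ is defined by finitely many inequalities $\chi(m)>0$, where the $\chi$ are functionals on $M$. In particular, $M^+$ and all the $\Omega[h]$ are open subsemigroups of $M$.

**8. Existence of a suitable splitting.**

**Lemma 6.** *There is a finite list of splittings such that every cone $\Omega$ has $H(\Omega)\ne\varnothing$ for one of them.*

Let $Q$ be the identity component of the preimage of a minimal parabolic subgroup of $G/R$. Let $B$ be the radical of $Q$, and let $\mathfrak q,\mathfrak b$ be their algebras. The Levi factor of $\mathfrak q$ is compact, so $Q/B$ is compact. The space $G/Q$ is compact because $G/R$ has finite centre. Hence $G/B$ is compact.

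Take a composition series of the $\mathfrak q$-module $\mathfrak g$ passing through $\mathfrak q$. Let $\chi_j$ be the forms that (S) attaches to its factors. Since $\mathfrak q=\mathfrak b+[\mathfrak q,\mathfrak q]$, a nonzero $\chi_j$ is nonzero on $\mathfrak b$. Let $\mathfrak b'$ be the complement in $\mathfrak b$ of the kernels of the nonzero $\chi_j$.

Each $X\in\mathfrak b'$ defines a splitting. Indeed, the forms belonging to $\mathfrak g/\mathfrak q$ come from the negative restricted roots of $G/R$ and are nonzero, so $\mathfrak m\subset\mathfrak q$. Intersecting the composition series with $\mathfrak m$ leaves exactly the factors with $\chi_j=0$. On these every element of $\mathfrak q$ has imaginary spectrum. So $\mathfrak m$ is of type (R).

The map $(g,Y)\mapsto\operatorname{Ad}(g)Y$ from $G\times\mathfrak m$ to $\mathfrak g$ is a submersion at $(1,X)$. Every $Y\in\mathfrak m$ near $X$ defines the same splitting as $X$. The conjugacy class of the splitting is therefore constant on each of the finitely many components of $\mathfrak b'$. We take one splitting for each component.

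Now let $g\in\Omega$, and let $U$ be a symmetric neighbourhood of 1 with $Ug\subset\Omega$. By Birkhoff's recurrence theorem on $G/B$ there are $h\in G$ and $n\ge1$ with $g^nh\in UhB$. Since $Ug^n\subset\Omega$, the set $h^{-1}\Omega h$ meets $B$. By [16] it contains $\exp X$ for all $X$ in a nonempty open subset of $\mathfrak b$, hence for some $X\in\mathfrak b'$. For the splitting of this $X$ we have $\exp X\in\Omega[h]$. That splitting is conjugate to one in the list. ∎

**9. Independence of the three kinds of data.**

**Lemma 7.** *For any splitting $\sigma$ and any cone $\Omega$ we have $A^+(\Omega)\cap A^-(\Omega)=H(\Omega)$. Moreover, $\Omega^*_\sigma=\Omega[h]^*$ for every $h\in H(\Omega)$.*

Suppose that $\Omega$ contains

$$a=hu\,m\,u^{-1}h^{-1},\qquad b=kv\,\tilde m\,v^{-1}k^{-1},$$

where $h,k\in G$, $u\in N^+$, $v\in N^-$ and $m,\tilde m\in M^+$. We show that there is $c\in M$ with

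$$h\,m^jc\,\tilde m^n\,k^{-1}\in\Omega\quad\text{for all large }j,n. \tag{5}$$

By Lemma 5 there is $y\in\Omega$ with $u^{-1}h^{-1}ykv=v_1cu_1$, where $v_1\in N^-$, $c\in M$, $u_1\in N^+$. By the definition of $M^+$, the elements

$$\varepsilon_j=hu(m^{-j}u^{-1}m^j)u^{-1}h^{-1},\qquad \tilde\varepsilon_n=kv(\tilde m^nv\tilde m^{-n})v^{-1}k^{-1},$$

$$\delta_j=hm^jv_1^{-1}m^{-j}h^{-1},\qquad \tilde\delta_n=k\tilde m^{-n}u_1^{-1}\tilde m^nk^{-1}$$

tend to 1. We have $a^j\varepsilon_j=hm^ju^{-1}h^{-1}$ and $\tilde\varepsilon_nb^n=kv\tilde m^nk^{-1}$. Therefore

$$h\,m^jc\,\tilde m^nk^{-1}=(\delta_ja)\,a^{j-1}\,(\varepsilon_jy\tilde\varepsilon_n)\,b^{n-1}\,(b\tilde\delta_n).$$

For large $j,n$ all five factors lie in $\Omega$. This proves (5).

If $h\in A^+(\Omega)\cap A^-(\Omega)$, then (5) applies with $k=h$. Since $m^jc\tilde m^n\in M^+$ for large $j,n$, we get $h\in H(\Omega)$. The reverse inclusion is immediate.

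Next let $m\in\Omega[h]$ and $\tilde m\in\Omega[k]$. Apply (5) with $u=v=1$, apply it again with the roles of $h$ and $k$ exchanged, and multiply. We obtain $m^jc\,\tilde m^{2n}c'm^j\in\Omega[h]$ for fixed $c,c'\in M$ and all large $j,n$. Fix $j$ and let $n\to\infty$. It follows that each $\omega\in\Omega[h]^*$ has $\omega(\tilde m)\ge0$. As $k$ and $\tilde m$ were arbitrary, $\omega\in\Omega^*_\sigma$. ∎

**10. Proof of Theorem 3.** Suppose that $\Omega=\bigcap\Omega_i$ is nonempty. By Lemma 6, for some splitting in the list there are $h$ and $m\in\Omega[h]$. Replacing $m$ by a power, we may take $m\in M_0$. The point $h$ lies in all the sets $A^\pm(\Omega_i)$, so a) and b) fail. A solution of c) would restrict to a nonzero solution of (1) for the cones $\Omega_i[h]\cap M_0$ in $M_0$. These cones all contain $m$, so c) fails by item 1.

Conversely, suppose that a), b) and c) all fail for some splitting $\sigma$. The sets $\bigcap_iA^\pm(\Omega_i)$ are nonempty and open. By Lemma 5 they contain points $h_\pm$ with $h_-^{-1}h_+=vcu$, where $v\in N^-$, $c\in M$, $u\in N^+$. Then

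$$h=h_-v=h_+u^{-1}c^{-1}$$

belongs to every $A^-(\Omega_i)$ and every $A^+(\Omega_i)$. By Lemma 7 all the $\Omega_i[h]$ are nonempty.

The set $\Omega_i[h]\cap M_0$ contains the $r$-th power of each element of $\Omega_i[h]$, where $r=|M/M_0|$. It is therefore a cone in $M_0$, and by Lemmas 5 and 7 its dual consists exactly of the restrictions of the elements of $(\Omega_i)^*_\sigma$. The group $M_0$ has polynomial growth, since $\mathfrak m$ is of type (R). As c) fails, Theorem 1 gives a common point $m$ of these cones. Then $hmh^{-1}\in\Omega_1\cap\dots\cap\Omega_s$. ∎

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, *Extremum problems in the presence of constraints*, Dokl. Akad. Nauk SSSR **149** (1963), 759–762.
2. Zs. Páles, *A generalization of the Dubovitskii–Milyutin separation theorem for commutative semigroups*, Arch. Math. **52** (1989), 384–392.
3. J. Li, G. Mastroeni, *New separation theorems between convex sets in groups and applications*, arXiv:2611.39590.
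4. J. D. Lawson, *Maximal subsemigroups of Lie groups that are total*, Proc. Edinburgh Math. Soc. **30** (1987), 479–501.
5. H. Abels, E. B. Vinberg, *Subsemigroups of nilpotent Lie groups*, J. Lie Theory **30** (2020), 171–178.
6. D. Shafrir, *A saturation theorem for submonoids of nilpotent groups and the Identity Problem*, arXiv:2402.07337.
7. R. Dong, *Semigroup intersection problems in the Heisenberg groups*, STACS 2023.
8. Z. Gajda, Z. Kominek, *On separation theorems for subadditive and superadditive functionals*, Studia Math. **100** (1991), 25–38.
9. J. W. Jenkins, *Growth of connected locally compact groups*, J. Funct. Anal. **12** (1973), 113–127.
10. L. A. B. San Martin, P. A. Tonelli, *Semigroup actions on homogeneous spaces*, Semigroup Forum **50** (1995), 59–88.
11. Y. Benoist, *Propriétés asymptotiques des groupes linéaires*, Geom. Funct. Anal. **7** (1997), 1–47; English translation, arXiv:1811.06009.
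12. V. Jurdjevic, H. J. Sussmann, *Control systems on Lie groups*, J. Differential Equations **12** (1972), 313–329.
13. D. Montgomery, L. Zippin, *Topological Transformation Groups*, Interscience, 1955.
14. Y. Guivarc'h, *Croissance polynomiale et périodes des fonctions harmoniques*, Bull. Soc. Math. France **101** (1973), 333–379.
15. J. A. Wolf, *Growth of finitely generated solvable groups and curvature of Riemannian manifolds*, J. Differential Geom. **2** (1968), 421–446.
16. K. H. Hofmann, A. Mukherjea, *On the density of the image of the exponential function*, Math. Ann. **234** (1978), 263–273.
17. J. S. Vandergraft, *Spectral properties of matrices which have invariant cones*, SIAM J. Appl. Math. **16** (1968), 1208–1222.
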